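# SHARP WARM-START THRESHOLDS FOR VOLUME OPTIMIZATION-BASED LATENT COMPONENT ANALYSES, UNLESS NP = RP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how accurate an initialization must be before sufficiently scattered latent components can be recovered in polynomial time. The margin of scattering is measured by an angle $\alpha$, and the initialization error, in latent coordinates, by an angle $\theta$. Each initial component is assumed to be closest to its own target, and in the nonnegative models the initial components must have the correct sum. If $\theta<\alpha$, then $k$ linear programs recover all $k$ components. Our main result is that this elementary guarantee cannot be improved in the worst case unless NP = RP. For nonnegative and admixture component analysis, recovering even one component is hard for every fixed pair $\alpha<\theta<\pi/2$. For bounded and sparse component analysis, it is hard for every fixed ratio $\theta/\alpha>1$ when $\alpha=k^{-C}$ and $C$ is a large enough constant. In particular, complete dictionary learning is hard under the sufficiently scattered condition, even with an orthogonal dictionary that is known to inverse-polynomial accuracy.

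## 1 INTRODUCTION

Let $X=A_\natural S_\natural$, where $A_\natural\in\mathbb R^{k\times k}$ is invertible and $S_\natural\in\mathbb R^{k\times n}$ has a known type of structure. Volume optimization estimates the unmixing matrix by solving

$$\underset{W}{\text{minimize}}\quad-\tfrac12\log\det WW^\top+g(WX),\tag{1}$$

where $g$ encodes the structure. We consider four models:

- Bounded component analysis (BCA): the entries of $S_\natural$ lie in $[-1,1]$.
- Sparse component analysis (SCA), or complete dictionary learning: $g$ is the $\ell_1$ norm, and the rows of $S_\natural$ are scaled to unit $\ell_1$ norm.
- Nonnegative component analysis (NCA): $S_\natural\ge0$.
- Admixture component analysis (ACA): the columns of $S_\natural$ are probability vectors.

The paper *Provably Convergent Nonconvex Algorithm for Volume Optimization-Based Latent Component Analyses*, called the source below, applies linearized ADMM to all four. It argues that, for sufficiently scattered $S_\natural$, the initializations $S_0$ satisfying

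$$\log|\det S_0S_\natural^\dagger|\le\operatorname{Tr}S_0S_\natural^\dagger-k\tag{2}$$

up to a signed permutation form a basin of attraction of the global optimum. We study how large a basin any efficient algorithm can have.

### 1.1 SCATTERING WITH A MARGIN

Each model has a polytope of candidate unmixing vectors. In latent coordinates it is

- BCA: $P=\{z:\|S_\natural^\top z\|_\infty\le1\}$;
- SCA: $P=\{z:\|S_\natural^\top z\|_1\le1\}$;
- NCA and ACA: $P=\{z:S_\natural^\top z\ge0,\ \mathbf 1^\top z=1\}$.

The correct candidates are $V=\{\pm e_1,\dots,\pm e_k\}$ for BCA and SCA, and $V=\{e_1,\dots,e_k\}$ for NCA and ACA. Let $\mathbb B$ be the Euclidean unit ball. For $0\le\alpha<\pi/2$, we call $S_\natural$ **$\alpha$-scattered** if

$$V\subseteq P\subseteq\operatorname{conv}\big(V\cup(\cos\alpha)\mathbb B\big).\tag{3}$$

For BCA and SCA, the polar of (3) says that the disked or cellular hull of $S_\natural$ lies in the hypercube and contains its intersection with $(\sec\alpha)\mathbb B$. For NCA and ACA, (3) is the dual form of the expanded condition $p$-SSC with $p^2=k-\sec^2\alpha$ (Barbarino et al., 2025). The case $\alpha=0$ gives the containments listed in the source, and any $\alpha>0$ gives identifiability.

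A matrix $A_0$ is a **$\theta$-warm start** if $M=A_\natural^{-1}A_0$ has the following properties:

- Each column $Me_i$ makes an angle of at most $\theta$ with $e_i$.
- $M_{ii}>|M_{ji}|$ for $j\ne i$. This is automatic when $\theta<\pi/4$.
- For NCA and ACA, $M\mathbf 1=\mathbf 1$.

### 1.2 THIS PAPER

**Theorem 1.1.** *The input is a rational matrix $X=A_\natural S_\natural$ with $\alpha$-scattered $S_\natural$, together with a rational $\theta$-warm start.*

1. *In all four models, if $\theta<\alpha$, then $k$ linear programs recover $S_\natural$ exactly.*
2. *Unless NP = RP, no randomized polynomial-time algorithm outputs a nonzero multiple of some row of $S_\natural$ with probability at least $1/2$ on every input, in either of these cases:*
   - *(a) NCA or ACA, with any fixed $0\le\alpha<\theta<\pi/2$;*
   - *(b) BCA or SCA, with $\alpha=k^{-C}$ and $\theta=\rho\alpha$, for any fixed $\rho>1$ and any fixed $C\ge C_0(\rho)$.*

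*Part 2 holds even when $A_\natural$ and $A_0$ are orthogonal and $M$ turns no vector by more than $\theta$.*

Part 1 is elementary, and our contribution is the matching lower bound. The earlier hardness results that we know of assume neither scattering nor a warm start (Appendix A).

The theorem limits what can follow from (2). On our hard instances, $S_0=\frac13A_0^{-1}X$ satisfies (2): the left side is $-k\log3$ and the right side is at least $-k$. So scattering and (2) do not give polynomial-time recovery by any algorithm, in any of the four models, unless NP = RP. The source's Theorem 3.1 formally bounds a Lagrangian gap, which can be negative without convexity. Our result concerns recovery rather than that inequality.

The reduction must control the whole polytope $P$ in order to satisfy (3). Section 2 builds a polytope consisting of a small body and one thin spike, whose tip encodes a satisfying assignment. Section 3 places $k$ such spikes in $\mathbb R^k$ so that their tips form an orthonormal basis.

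## 2 A POLYTOPE WITH ONE HIDDEN SPIKE

Let $\Phi$ be a 3-CNF formula of sufficiently large length $m$. We write $\mathrm{poly}$ for a polynomial bound in $m$. We also write $t_+=\max(t,0)$, and $\|y\|_{\rm av}=\|y\|/\sqrt N$ for $y\in\mathbb R^N$.

**Theorem 2.1.** *Fix $\varepsilon>0$. From $\Phi$ one can compute in polynomial time an integer $N$ and a list $\mathcal C$ of linear forms in $(t,y)\in\mathbb R\times\mathbb R^N$ with polynomially bounded integer coefficients. The list contains $0$ and $-t$. Put $D=\max_{c\in\mathcal C}c$.*

*If $\Phi$ has exactly one satisfying assignment, then there is an $x\in\{\pm1\}^N$, from which that assignment can be read off, such that:*

1. *$D(1,x)=0$.*
2. *For every $(t,y)$ there are $\lambda,\mu\ge0$ with $\lambda+\mu=t_+$ and*
$$\|y-\lambda x\|_{\rm av}\le\varepsilon\mu+D(t,y).$$

*Proof.* Choose constants $d\ge2$ and $\eta\le0.1$ with $0.9^{d-1}+2d\sqrt\eta\le\varepsilon/2$.

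**Encoding.** Let $B=\lceil\sqrt{\log m}\rceil$ and $h=\lceil\log m/\log B\rceil$. Let $\mathbb F$ be the smallest prime field with at least $hB/\eta$ elements. Both $|\mathbb F|^h$ and $|\mathbb F|^B$ are polynomial in $m$.

Identify the variables of $\Phi$ with points of $\{0,\dots,B-1\}^h\subset\mathbb F^h$, and set unused points to zero by unit clauses. We impose two kinds of constraints on functions $\mathbb F^h\to\mathbb F$:

- On each clause, the function is a satisfying Boolean assignment.
- On each axis-parallel line, it is a polynomial of degree less than $B$.

By interpolation, exactly one function $f$ satisfies all constraints.

Let $\Omega$ consist of the following partial assignments: the empty one $\emptyset$; the pairs $(z,a)$ of a point and a value; and the pairs $(Q,\sigma)$ of a constraint and an assignment that it allows. Then $|\Omega|\le\mathrm{poly}$. Call $p\in\mathbb R_+^\Omega$ *consistent* if

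$$\sum_ap(z,a)=p(\emptyset),\qquad\sum_{\sigma:\sigma(z)=a}p(Q,\sigma)=p(z,a)\quad(z\in Q).\tag{4}$$

The indicator $p_\star$ of the partial assignments that agree with $f$ is consistent.

**Disagreement spreads.** For consistent $p$ and $p'$, let $G(z)=\sum_{a\ne a'}p(z,a)p'(z,a')$. Two distinct allowed polynomials agree at fewer than $B$ points. So for every axis-parallel line $Q$ through $z$,

$$\mathbb E_{z'\in Q}G(z')\ge\Big(1-\frac B{|\mathbb F|}\Big)\sum_{\sigma\ne\sigma'}p(Q,\sigma)p'(Q,\sigma')\ge\Big(1-\frac B{|\mathbb F|}\Big)G(z).\tag{5}$$

Resampling the $h$ coordinates one at a time gives

$$\mathbb E_zG(z)\ge(1-\eta)\max_zG(z).\tag{6}$$

We claim that, for consistent $p$,

$$p(z_0,f(z_0))=0\text{ for some }z_0\quad\Longrightarrow\quad\Big(\mathbb E_z\sum_ap(z,a)^2\Big)^{1/2}\le0.9\,p(\emptyset).\tag{7}$$

Normalize $p(\emptyset)=1$ and take $p'=p$, so that $G(z)=1-\sum_ap(z,a)^2$. Suppose that $\max G<1/4$. Then each $z$ has a value $\hat f(z)$ of mass above $3/4$. By a union bound, $\hat f$ satisfies every clause. By the first inequality in (5), each line has a polynomial of mass above $1/2$, and this polynomial must agree with $\hat f$ on the whole line. Thus $\hat f=f$, which contradicts the hypothesis at $z_0$.

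Hence $\max G\ge1/4$, and (6) gives $\mathbb E_z\sum_ap(z,a)^2\le0.775<0.9^2$. This proves (7).

**Amplification.** Call a tensor $T\in\mathbb R^{\Omega^d}$ *admissible* if:

- it is nonnegative and symmetric;
- it vanishes whenever two of its arguments give different values to the same point;
- fixing any $d-1$ arguments leaves a consistent vector.

These are polynomially many linear conditions, and $T_\star=p_\star^{\otimes d}$ satisfies them. We omit trailing arguments equal to $\emptyset$. For admissible $T$, put

$$t=T(\emptyset),\qquad e(z)=\sum_{a\ne f(z)}T((z,a)),\qquad\mu=\max_ze(z),\qquad\lambda=t-\mu.$$

For an array $U$ with $j$ arguments, define the seminorm

$$\|U\|_*^2=\mathbb E_{z_1,\dots,z_j}\sum_{a_1,\dots,a_j}U((z_1,a_1),\dots,(z_j,a_j))^2.$$

We show that

$$\|T-\lambda T_\star\|_*\le(0.9^{d-1}+2d\sqrt\eta)\mu\le\varepsilon\mu/2.\tag{8}$$

First consider the entries with $a_1\ne f(z_1)$. Let $n_j$ be the seminorm of this part of the $j$-argument marginal of $T$. Then $n_1\le\mu$. Fixing the first $j$ arguments leaves a consistent vector that vanishes at $(z_1,f(z_1))$, so (7) gives $n_{j+1}\le0.9n_j$. These entries contribute at most $0.9^{d-1}\mu$.

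Next consider the entries with $a_1=f(z_1)$, and put

$$b(z,z')=\sum_{a\ne f(z')}T((z,f(z)),(z',a)).$$

For fixed $z_1,\dots,z_d$, these entries have total mass $t-e(z_1)$. At most $\sum_{j\ge2}b(z_1,z_j)$ of this mass lies off the correct tuple of values. Their $\ell_1$ distance from the corresponding entries of $\lambda T_\star$ is therefore at most

$$(\mu-e(z_1))+2\sum_{j\ge2}b(z_1,z_j).$$

Both $\mu-e(z)$ and $b(z,z')$ lie in $[0,\mu]$ and have mean at most $\eta\mu$ over $z$. To see the latter, apply (6) with $p'=p_\star$, first to $p=T(\cdot)$ and then to $p=\sum_{a\ne f(z')}T(\cdot,(z',a))$. Their root mean squares are thus at most $\sqrt\eta\,\mu$, and (8) follows.

We also need the entrywise bound

$$|T(\omega)-\lambda T_\star(\omega)|\le d|\mathbb F|\mu\qquad(\omega\in\Omega^d).\tag{9}$$

If some argument of $\omega$ disagrees with $f$, then $T(\omega)\le\mu$. Otherwise, a union bound over the at most $d|\mathbb F|$ points involved gives $t-d|\mathbb F|\mu\le T(\omega)\le t$.

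**Coordinates.** The vector $y$ has two kinds of coordinates.

- *Auxiliary coordinates* are the numbers $2T(\omega)-t$ for $\omega\in\Omega^d$.
- *Main coordinates* come from each tuple $(z_1,\dots,z_d)$. Take its $|\mathbb F|^d$ entries of $T$, pad with zeros to a power of two, and multiply by a $\pm1$ Hadamard matrix.

The main coordinates have root mean square $\|T\|_*$. Repeat them until the auxiliary coordinates form a fraction at most $(\varepsilon/(6d|\mathbb F|))^2$ of the total. The image $x$ of $T_\star$ is a sign vector that determines $f$. By (8) and (9), the image of an admissible tensor satisfies $\|y-\lambda x\|_{\rm av}\le\varepsilon\mu$.

Given any $(t,y)$, the auxiliary coordinates define a tensor $T$. Let $\mathcal C$ contain $0$, $-t$, and forms expressing that $T$ is admissible, that $T(\emptyset)=t$, and that the main coordinates are as prescribed. Each equation contributes two forms.

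**Violated constraints.** Suppose that all these forms are at most $\delta$. Symmetrize $T$, and set its negative and forbidden entries to zero. This changes each entry by $O(\delta)$. Afterwards only (4) can fail, and by at most $\mathrm{poly}\cdot\delta$.

Each linear estimate above is a sum of polynomially many instances of (4) and of nonnegativity. This includes (6) with $p'=p_\star$. Each therefore acquires an additive error $\Delta=\mathrm{poly}\cdot\delta$. The root mean square bounds become $\sqrt{(\mu+\Delta)(\eta\mu+\Delta)}\le\sqrt\eta\,\mu+O(\Delta)$.

The bound (7) also holds with an additive error $\mathrm{poly}\cdot\delta$. This is trivial if $p(\emptyset)\le m^{C'}\delta$ for a constant $C'$. Otherwise, for large $C'$, every error in its proof is $o(1)$ after normalization, and each comparison in that proof has constant slack.

Replace $\mu$ by $\min(\mu,t_+)$ and $\lambda$ by $t_+-\mu$. We obtain $\|y-\lambda x\|_{\rm av}\le\varepsilon\mu+\mathrm{poly}\cdot\delta$. Multiplying all forms by this polynomial completes the proof. □

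**Remark.** The term $\varepsilon\mu$ vanishes at the tip, so the slice $t=1$ of $\{D=0\}$ lies in the convex hull of $x$ and a small ball. This exact containment is what (3) requires.

## 3 THE THRESHOLD FOR LATENT COMPONENT ANALYSES

### 3.1 RECOVERY BELOW THE MARGIN

*Proof of Theorem 1.1, part 1.* For each $i$, maximize $w^\top A_0e_i$ subject to the constraint of the model:

- $\|X^\top w\|_\infty\le1$ for BCA;
- $\|X^\top w\|_1\le1$ for SCA;
- $X^\top w\ge0$ and $w^\top A_0\mathbf 1=1$ for NCA and ACA.

With $z=A_\natural^\top w$ and $u=Me_i/\|Me_i\|$, this maximizes $u^\top z$ over $P$. The value at $e_i$ is at least $\cos\theta>\cos\alpha$, and it exceeds the value at every other point of $V$. By (3), $e_i$ is the unique maximizer. Thus $w^\top X$ is row $i$ of $S_\natural$. □

### 3.2 A HIDDEN ROTATION

Valiant and Vazirani (1986) showed that NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable 3-CNF formula. Let $\Phi$ be such a formula.

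Decrease $\theta$ slightly so that its sine and cosine are rational. In both cases (a) and (b), there is a constant $\varepsilon>0$ with

$$\sin^2\alpha\le(1-3\varepsilon^2)\sin^2\theta.\tag{10}$$

Apply Theorem 2.1 with this $\varepsilon$. Let $k$ be a power of 4 whose size is a sufficiently large fixed power of $m$, and put $\nu=k^{-1/3}$. Quantities written $\mathrm{poly}$ do not depend on this choice, so $\mathrm{poly}\cdot\nu=o(1)$.

Let $H=[h_1,\dots,h_k]$ be the orthogonal Sylvester–Hadamard matrix. Its entries are $\pm1/\sqrt k$, and $H\mathbf 1=\sqrt k\,e_1$. Pair consecutive coordinates into $k/2$ planes. Independently give each plane a uniformly random orientation and a uniformly random *block* $a\in[N]$. Define three kinds of matrices:

- $\Pi_a$ is the projection onto block $a$, and $k_a$ is its rank.
- $J_a$ is the oriented quarter-turn on each plane of block $a$ other than $\operatorname{span}(e_1,e_2)$, and is zero elsewhere.
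- $\Gamma=\operatorname{diag}(1,1,\cos\theta,\dots,\cos\theta)$.

By Hoeffding's inequality, with probability $1-o(1)$ we have, for all $i,j,a$,

$$|h_i^\top\Pi_ah_j-\delta_{ij}/N|\le\nu,\qquad|h_i^\top J_ah_j|\le\nu.\tag{11}$$

Assume (11). In particular, $k_a/k=(1+o(1))/N$. Set

$$R=\Gamma+\sin\theta\sum_ax_aJ_a,\qquad A_\natural=RH=[q_1,\dots,q_k],\qquad A_0=H.$$

The matrix $R$ fixes the first plane and rotates every other plane by $\pm\theta$. Thus $M$ is orthogonal, turns no vector by more than $\theta$, and fixes $\mathbf 1$. Its diagonal entries equal $\kappa=\cos\theta+2(1-\cos\theta)/k$, and its other entries are $o(1)$ by (11). So $A_0$ is a $\theta$-warm start.

It suffices to compute, without knowing $x$, a matrix $X$ such that $S_\natural=A_\natural^\top X$ is $\alpha$-scattered. Such an $X$ has rank $k$, so a multiple of a row of $S_\natural$ reveals some $q_i$ up to scale. Since $x_a=\operatorname{sign}(q_i^\top J_ah_i)$, trying every $i$ and both signs then solves $\Phi$.

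Let $\psi$ be the gauge of $\operatorname{conv}(A_\natural V\cup(\cos\alpha)\mathbb B)$. Equivalently, $\psi$ is the support function of

$$\mathcal K=\{u:\|u\|\le\sec\alpha,\ u^\top v\le1\text{ for all }v\in A_\natural V\}.$$

Define the known linear maps

$$E_i(t,y)=t\,\Gamma h_i+\sin\theta\sum_ay_aJ_ah_i.$$

Then $q_i=E_i(1,x)$. The summands are orthogonal, so

$$\|E_i(t,y)\|^2\le t^2\big(\cos^2\theta+\tfrac2k\sin^2\theta\big)+2\sin^2\theta\,\|y\|_{\rm av}^2.\tag{12}$$

**Lemma 3.1.** *For every $(t,y)$ there is a $y'$ with $\|y-y'\|_{\rm av}\le D(t,y)$ and $\psi(E_i(t_+,y'))\le t_+$.*

*Proof.* Theorem 2.1 gives such a $y'$ of the form $\lambda x+\mu b$ with $\|b\|_{\rm av}\le\varepsilon$. Indeed, $E_i(t_+,y')=\lambda q_i+\mu E_i(1,b)$, and $\|E_i(1,b)\|\le\cos\alpha$ by (10) and (12). □

### 3.3 NONNEGATIVE AND ADMIXTURE COMPONENTS

Here $\alpha$ and $\theta$ are constants. Put $r=\lceil\sec\alpha\rceil$. Give each index $i$ the $2N$ *atoms*

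$$\phi_{i,a}=\Gamma\Pi_ah_i,\qquad\phi_{i,N+a}=\sin\theta\,J_ah_i\qquad(a\in[N]).$$

The atoms of one index are orthogonal. Their squared norms are $\Theta(1/N)$ and sum to one, and $q_i$ is their combination with coefficients $(\mathbf 1,x)$. By (11), any two distinct atoms have inner product at most $2\nu$ in absolute value. Hence the Gram matrix of the atoms of $O(1)$ indices has an inverse of norm $O(N)$.

Put

$$\omega_j(u)=\sum_b|u^\top\phi_{j,b}|,\qquad\omega(u)=\max_j\omega_j(u).$$

These quantities do not involve $x$, and $|u^\top q_j|\le\omega_j(u)$.

**Lemma 3.2.** *In randomized polynomial time one can compute a set $\mathcal L\subseteq\{s:\omega(s)\le1\}$ with the following property, which holds with probability $1-o(1)$. Every $u$ with $\|u\|\le6r$ and $\omega(u)\le1/8$ belongs to $3\operatorname{conv}\mathcal L$.*

Appendix B proves this lemma.

*Proof of Theorem 1.1, part 2(a).* For $v=(t_1,\dots,t_N,y)\in\mathbb R^{2N}$, let $\Lambda$ be the list of forms

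$$\ell(v)=t_1+3r\,c(t_1,y)\pm r(t_a-t_1),\qquad c\in\mathcal C,\ a\in[N].$$

Each satisfies $\ell(\mathbf 1,x)\le1$. Lemma 3.1, (12), and the bounds $\psi\le r\|\cdot\|$ and $t_+-t\le D$ give $\psi(E_i(t,y))\le t+3rD(t,y)$. Moreover, $\sum_bv_b\phi_{i,b}$ is within distance $\max_a|t_a-t_1|$ of $E_i(t_1,y)$. Therefore

$$\psi\Big(\sum_bv_b\phi_{i,b}\Big)\le\max_{\ell\in\Lambda}\ell(v).\tag{13}$$

For $I\subseteq[k]$ with $|I|\le5000r^2$, each $w\in\mathbb R^k$ has a unique decomposition

$$w=\sum_{i\in I}\sum_bv_{i,b}\phi_{i,b}+w',$$

where $w'$ is orthogonal to the atoms of $I$. Let $\mathcal S$ be the set of linear forms

$$s(w)=\sum_{i\in I}\ell_i(v_i)+\tfrac12\,s'^\top w',$$

over all such $I$, all $\ell_i\in\Lambda$ and all $s'\in\mathcal L$. This set is computable in polynomial time. We prove two properties of it.

*First, $s(q_j)\le1$ for all $s$ and $j$.* If $j\in I$, then $s(q_j)=\ell_j(\mathbf 1,x)\le1$. If $j\notin I$, the inner products of $q_j$ with the atoms of $I$ are at most $4N\nu$ in absolute value. All coefficients $v_{i,b}$ then have size at most $\mathrm{poly}\cdot\nu$. Since $\omega(s')\le1$, we get $s(q_j)\le\frac12+o(1)$.

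*Second, $\max_{s\in\mathcal S}s(w)\ge\psi(w)$ for all $w$.* Choose $u\in\mathcal K$ with $u^\top w=\psi(w)$, and let $I=\{j:\omega_j(u)>1/50\}$.

Suppose that $I$ contained $\tau=5000r^2+1$ indices. Sum their atoms, each with the sign of its inner product with $u$. The sum has squared norm at most $2\tau$, so $\tau/50\le r\sqrt{2\tau}$. This is false, and hence $|I|\le5000r^2$.

Let $u'$ be the component of $u$ orthogonal to the atoms of $I$. Then $\omega_j(u')=0$ for $j\in I$. The coefficients of $u-u'$ in those atoms are at most $\mathrm{poly}$, so $\omega_j(u')\le1/50+\mathrm{poly}\cdot\nu\le1/48$ for $j\notin I$. Lemma 3.2 applied to $6u'$ gives $u'\in\frac12\operatorname{conv}\mathcal L$. By (13) and $u\in\mathcal K$,

$$u^\top w=\sum_{i\in I}u^\top\sum_bv_{i,b}\phi_{i,b}+u'^\top w'\le\sum_{i\in I}\max_{\ell\in\Lambda}\ell(v_i)+\tfrac12\max_{s'\in\mathcal L}s'^\top w'\le\max_{s\in\mathcal S}s(w).$$

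Now identify forms with vectors, and let $X$ have the columns $\sqrt k\,e_1-s$ for $s\in\mathcal S$. Since $A_\natural\mathbf 1=\sqrt k\,e_1$, the entries of $S_\natural$ are $1-s(q_j)\ge0$. Thus $V\subseteq P$. If $z\in P$ and $w=A_\natural z$, then $s(w)\le\mathbf 1^\top z=1$ for every $s$, so $\psi(w)\le1$. This proves (3) for NCA.

For ACA, discard zero columns and divide each remaining column by its inner product with $\sqrt k\,e_1$. The columns of $S_\natural$ then sum to one, and $P$ is unchanged. □

### 3.4 BOUNDED AND SPARSE COMPONENTS

*Proof of Theorem 1.1, part 2(b).* It suffices to construct a norm $\mathcal N\ge\psi$ with $\mathcal N(q_i)\le1$ for every $i$. For BCA it must be a maximum, and for SCA a sum, of absolute values of polynomially many known linear forms. These forms become the columns of $X$.

In this subsection, write $w_j=h_j^\top w$ and

$$t_i(w)=w_i/\kappa,\qquad\sigma_i(w)=\sum_jw_j-t_i(w).$$

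For $j\ne i$ and small $\theta$,

$$t_i(q_i)=1,\qquad\sigma_i(q_i)=0,\qquad|t_i(q_j)|\le2\theta,\qquad\tfrac12\le\sigma_i(q_j)\le2.\tag{14}$$

Define $y^i(w)\in\mathbb R^N$ so that $E_i(0,y^i(w))$ is the orthogonal projection of $w$ onto $\operatorname{span}\{J_ah_i:a\in[N]\}$. Let $\mathcal C_i$ consist of the forms

$$w\mapsto2\sin\theta\;c\big(t_i(w),y^i(w)\big)\pm\sqrt k\,e_p^\top\big(w-E_i(t_i(w),y^i(w))\big),\qquad c\in\mathcal C,\ p\in[k].$$

Let $D_i\ge0$ be their maximum, and note that $D_i(q_i)=0$. The number and the norms of these forms are at most some integer $L=k^{O(1)}$. This bound does not depend on $\theta$, because the factor $\sin\theta$ cancels the factor $1/\sin\theta$ in $y^i$. Set

$$\xi=(kL)^{-4},\qquad\beta=\xi/8,\qquad\gamma=\beta/k^4,$$

and take $C_0$ large enough that $\theta\le\gamma/k$.

**Two bounds on $\psi$.** By symmetry and homogeneity, we need only compare $\mathcal N$ and $\psi$ at vectors with $w_i=\kappa=\max_j|w_j|$ for some $i$. Put $v=(w_j)_{j\ne i}$. In all cases,

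$$\psi(w)\le\sec\alpha\,\|w\|\le\sqrt{1+\|v\|^2}+\gamma.\tag{15}$$

We also claim that

$$\psi(w)\le1+4\beta D_i(w)\qquad\text{if }\|v\|\le\beta.\tag{16}$$

By Lemma 3.1 and (12), $w=E_i(1,y')+w''$, where $\psi(E_i(1,y'))\le1$, $\|w''\|\le D_i(w)$ and $w''\perp h_i$. Choose $u\in\mathcal K$ with $u^\top w=\psi(w)$. Since $\psi(w)\ge\|w\|$, the angle between $u$ and $w$ is at most $\alpha\le\beta$. The angle between $w$ and $h_i$ is at most $2\beta$. So the component of $u$ orthogonal to $h_i$ has norm at most $4\beta$, and (16) follows.

**BCA.** Let $\mathcal N$ be the maximum absolute value of the forms

$$t_i+\xi c\quad(c\in\mathcal C_i),\qquad(1-\gamma)\Big(t_i\pm\sqrt k\sum_{j\ne i}H_{lj}w_j\Big)\quad(l\in[k]),$$

over all $i$. At any $q_j$, forms of the first kind have absolute value at most one by (14). Forms of the second kind have absolute value at most $(1-\gamma)(1+2\sqrt k\,\theta)\le1$.

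If $\|v\|\le\beta$, then $\mathcal N(w)\ge1+\xi D_i(w)\ge\psi(w)$ by (16). Otherwise, Parseval's identity and (15) give

$$\mathcal N(w)\ge(1-\gamma)(1+\|v\|)\ge\sqrt{1+\|v\|^2}+\beta/2-2\sqrt k\,\gamma\ge\psi(w).$$

**SCA.** In a sum, a term meant for one component also affects all the others. We make that effect linear and then cancel it. Define

$$F_j=\max\{|t_j|,\gamma|\sigma_j|\}+\xi\sum_{c\in\mathcal C_j}\max\{|c|,2L|\sigma_j|\}.$$

This is a sum of absolute values, because $2\max\{|a|,|b|\}=|a+b|+|a-b|$. Consider the known linear forms

$$r_i=\sum_{j\ne i}(\gamma+2\xi L|\mathcal C_j|)\,\sigma_j-\xi\sum_{c\in\mathcal C_i}c.$$

Since $\sum_{c\in\mathcal C_i}(|c|+c)\ge D_i$, we have everywhere

$$\sum_jF_j\ge t_i+r_i+\xi D_i+\sum_{j\ne i}\big(|t_j|-\gamma|\sigma_j|\big)_+.\tag{17}$$

Equality holds at $q_i$. Indeed, by (14), every maximum in $F_i$ is attained there by its first argument, and every maximum in $F_j$ with $j\ne i$ by its second.

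To cancel $r_i$, put $b_l=k^{-1/2}\sum_jH_{lj}(t_j-r_j)$. Then

$$\sum_l|b_l|\ge\sum_l\sqrt k\,H_{li}b_l=t_i-r_i.\tag{18}$$

Equality again holds at $q_i$. We have $t_i(q_i)=1$, while

$$\sum_{j\ne i}|t_j(q_i)|+\sum_j|r_j(q_i)|\le2k\theta+7k^2L^2\xi<1,$$

so $b_l(q_i)$ has the sign of $H_{li}$.

Let $\mathcal N=\frac12\big(\sum_jF_j+\sum_l|b_l|\big)$. Adding (17) and (18) shows that $\mathcal N(q_i)=1$ and

$$\mathcal N\ge t_i+4\beta D_i+\tfrac12\sum_{j\ne i}\big(|t_j|-\gamma|\sigma_j|\big)_+.$$

If $\|v\|\le\beta$, then $\mathcal N(w)\ge\psi(w)$ by (16). Otherwise, use $|\sigma_j(w)|\le2k$ and the inequality $\sqrt{1+\|v\|^2}\le1+(\sqrt2-1)\|v\|_1$, which holds for $\|v\|_\infty\le1$. Together with (15), they give

$$\mathcal N(w)\ge1+\tfrac12\|v\|_1-k^2\gamma\ge\sqrt{1+\|v\|^2}+0.08\beta-k^2\gamma\ge\psi(w).\qquad\square$$

## 4 CONCLUSION

Unless NP = RP, the scattering margin is the largest warm-start radius from which recovery can be guaranteed in polynomial time, and one round of linear programs already reaches it. We proved this at every fixed margin for NCA and ACA. For BCA and SCA we proved it up to any factor $\rho>1$, at sufficiently small inverse-polynomial margins. We have not settled fixed margins for these two models, or the boundary case $\theta=\alpha$. The results concern worst-case data, so they are compatible with the source's experiments on random instances.

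## SUPPLEMENTAL MATERIAL

## A RELATED WORKS

### A.1 ALGORITHMS AND INITIALIZATION

For BCA, the programs in §3.1 make up one direction-finding step of the Frank–Wolfe method reviewed in the source. For SCA, closely related programs appear in Spielman et al. (2012) and in the rounding step of Sun et al. (2015), both under random sparsity models. For the nonnegative models we use the dual geometry of Abdolali et al. (2024) and Barbarino et al. (2025). Zhang and Zhang (2020) quantify the value of a good initial point in matrix sensing, in terms of spurious local minima.

### A.2 HARDNESS

Finding a smallest enclosing simplex is NP-hard (Packer, 2002), as is checking sufficient scattering (Huang et al., 2014; Gillis & Luce, 2024). Quadratic and norm maximization over polytopes are hard to approximate (Bellare & Rogaway, 1995; Brieden, 2002).

The closest result for SCA is due to Bhattiprolu (2026). He proves almost-polynomial inapproximability of the $\ell_2/\ell_1$ ratio over a subspace, assuming that NP has no randomized quasipolynomial algorithms. His gap is much larger than ours, and he also uses the identity for $\max\{|a|,|b|\}$. None of these results concerns recovery of a scattered factorization from a nearby starting point.

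Theorem 2.1 combines the low-degree extension (Babai et al., 1991) with a lift in the style of Sherali and Adams (1990). Linearly consistent local tables on low-degree encodings were used for lattice problems by Dinur et al. (2003). The sampling argument below is a form of Maurey's empirical method.

## B PROOF OF LEMMA 3.2

Every atom has entries at most $1/\sqrt k$ in absolute value, and each coordinate meets at most two atoms of any one index. Hence

$$\omega(v)\le2\|v\|_1/\sqrt k.\tag{19}$$

Put $K=16(6r)^2$ and $\delta=1/(4K)$. Let $g$ be a large constant, and let $g'$ be a large constant multiple of $\log k$.

**Construction.** Draw $g$ independent blocks $a_1,\dots,a_g$, choosing block $a$ with probability $k_a/k$. From each block $a_l$, draw $g'$ independent uniform coordinates $p$ with independent fair signs $\zeta$. Set

$$s_l=\frac{K\sqrt k}{g'}\sum\zeta e_p,\qquad s=\frac1g\sum_ls_l.$$

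Let $\mathcal L$ contain all vectors $\pm\frac12\sqrt k\,e_p$. Take polynomially many independent copies of $s$, and add to $\mathcal L$ those with $\omega(s)\le1$.

We use the ε-net theorem (Haussler & Welzl, 1987). For a set system of VC dimension $O(k)$, a sample of size $O((k/\pi_0)\log(k/\pi_0))$ meets every set of probability at least $\pi_0$, with probability $1-o(1)$. Apply it to the intersections of $\{\omega\le1\}$ with halfspaces, taking $\pi_0=\delta2^{-gg'}=k^{-O(1)}$. Assume that the sample has this property.

**Removing large entries.** Let $u$ be as in the lemma. Its entries of magnitude above $K/\sqrt k$ form a vector of $\ell_1$ norm at most $\|u\|^2\sqrt k/K\le\sqrt k/16$. That vector lies in $\operatorname{conv}\mathcal L$. By (19), the remainder $\bar u$ satisfies $\omega(\bar u)\le1/4$. It suffices to show that $\bar u\in2\operatorname{conv}\mathcal L$.

**Biasing the signs.** For the analysis, give the sign at coordinate $p$ the mean $\bar u_p\sqrt k/K$. This increases the probability of any event by a factor of at most $2^{gg'}$. Under the biased law,

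$$\mathbb E[s_l\mid a_l=a]=u^a:=(k/k_a)\Pi_a\bar u,\qquad\mathbb Es=\bar u.$$

We claim that $\Pr[\omega(s)>1]\le\delta$ under this law.

Given $a_l$, each $s_l^\top\phi_{j,b}$ is an average of $g'$ independent variables in $[-K,K]$. By Hoeffding's inequality, with probability at least $1-\delta/2$ all these averages are within $1/8$ of their conditional means. Only two atoms of $j$ meet a given block. So, with $Z_j(a)=\omega_j(u^a)$,

$$\omega_j(s)\le\frac14+\frac1g\sum_lZ_j(a_l)\qquad\text{for all }j.\tag{20}$$

Here $\mathbb EZ_j=\omega_j(\bar u)\le1/4$, and $Z_j\le2K$ by (19).

For each block $a$, at most $64K^2$ indices have $Z_j(a)>1/4$. Otherwise, take $\tau=64K^2+1$ of them, and sum their atoms in block $a$ with the signs of their inner products with $u^a$. By (11), the sum has squared norm at most $2\tau/N$. Since $\|u^a\|\le K\sqrt{2N}$, this gives $\tau/4\le2K\sqrt\tau$, a contradiction.

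Thus $Z_j'=Z_j\mathbf 1[Z_j>1/4]$ satisfies $\sum_jZ_j'(a)^2\le256K^4$ for every $a$. Summing Chebyshev's inequality over $j$ gives

$$\Pr\Big[\exists j:\ \frac1g\sum_lZ_j'(a_l)>\frac12\Big]\le\frac{4096K^4}{g}\le\frac\delta2.$$

Since $Z_j\le Z_j'+1/4$, this and (20) prove the claim.

**Separation.** Suppose that $s'^\top w\le1$ for all $s'\in\mathcal L$. Then $\|w\|_\infty\le2/\sqrt k$, so $s^\top w\le2K$ for every outcome $s$. The sample misses the event $\{\omega(s)\le1,\ s^\top w>1\}$, so that event has biased probability at most $\delta$. Together with the claim, this gives

$$\bar u^\top w=\mathbb E\,s^\top w\le1+2\delta\cdot2K=2.$$

Since $0\in\operatorname{conv}\mathcal L$, the bipolar theorem gives $\bar u\in2\operatorname{conv}\mathcal L$. □
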